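\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\oX}{\overline{\mathbf{X}}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rk}{\mathrm{rank}_{\mathrm{cp}}}
\newcommand{\CP}{[\![\bA^{(1)},\ldots,\bA^{(N)}]\!]}

\title{Group Sparse Tensor CP Decomposition:\\ A Short Convergence Proof for the Double-Loop Algorithm}
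\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CANDECOMP/PARAFAC (CP) decomposition is usually computed with a number of components fixed in advance. To select this number automatically, Wang, Bai, Chen and Zhao introduced a group sparse model and a double-loop block-coordinate proximal gradient algorithm with extrapolation. Their convergence theorem states that, for a general class of nonconvex nonsmooth problems, all accumulation points of this algorithm are stationary. We give a short, self-contained proof of that theorem. One descent inequality and the continuity of the smooth term force the inner iterates to follow any convergent subsequence of the outer iterates. A limit in the definition of the proximal step then gives stationarity. No subgradient bound or subdifferential calculus is needed. The proof also dispenses with the joint Lipschitz continuity of the gradient, and it yields Fr\'echet stationarity. For the CP model, it follows that the set of active components is eventually constant, whether or not the iterates converge.
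\end{abstract}

\section{Introduction}\label{sec:intro}

The CP decomposition is a standard tool for extracting the components of multiway data \cite{KB}. It writes a tensor $\cX\in\mathbb{R}^{n_1\times\cdots\times n_N}$ as
\[
\cX=\CP:=\sum_{j=1}^R\ba^{(1)}_j\circ\cdots\circ\ba^{(N)}_j,
\]
where $\ba^{(i)}_j$ is column $j$ of $\bA^{(i)}\in\mathbb{R}^{n_i\times R}$. The least possible $R$ is the CP rank $\rk(\cX)$, which is rarely known beforehand. Wang et al.\ \cite{WBCZ} therefore start from an overestimate $R$ and penalize the number of nonzero columns of $\bA^{(N)}$. They solve the resulting problem by a double-loop algorithm, which updates each factor by several cycles of proximal gradient steps while the other factors are frozen at extrapolated values. Their principal theoretical result \cite[Theorem 4.1]{WBCZ} is that its accumulation points are stationary.

Many related methods have been analyzed. Bolte et al.\ \cite{BST} studied alternating proximal gradient steps by combining sufficient decrease with a bound on a subgradient. Xu and Yin \cite{XY} and Hien et al.\ \cite{HGP} allowed extrapolation of the block being updated. Ang et al.\ \cite{ACGH} proposed extrapolation between block updates, with restarts, as a heuristic for nonnegative tensor factorization. A second approach takes limits directly in the inequality that defines an update. Razaviyayn et al.\ \cite{RHL} used it for block majorization methods. Pauwels \cite[Lemma 3 and Theorem 4]{Pauwels} used it to give a concise proof of Fr\'echet stationarity for the proximal gradient method with one block and no extrapolation; this is the argument closest to ours. Kanzow and Mehlitz \cite{KM} and Kume and Yamada \cite{KY} treated the one-block method under local smoothness assumptions. Recently, Chen et al.\ \cite{CBWW} extended the model of \cite{WBCZ} to incomplete tensors and stated a stationarity result for a related algorithm. We make no comparison with their analysis. For the general theorem considered here, the only earlier proof known to us is the one in \cite{WBCZ}.

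The difficulty specific to the double-loop algorithm is that its inner loops decrease different functions, because each freezes the other factors at its own extrapolated values. The acceptance test sees only the outcome of a whole iteration, so it does not by itself prevent an inner loop from traveling far and coming back. In \cite{WBCZ}, the last inner cycle is controlled by two chains of Lipschitz estimates, one for each branch of the algorithm, which are then inserted into two subgradient bounds. Can these estimates be avoided?

We show that they can. Along a convergent subsequence, all inner loops start and end near one and the same point. The values of the smooth term at these endpoints therefore cancel in the limit, and there is no need to estimate their differences. This has the following consequences.
\begin{itemize}
\item We prove \cite[Theorem 4.1]{WBCZ} in its full generality from a single descent inequality (Lemma \ref{lem} and Theorem \ref{thm:main}). No result of \cite{WBCZ} and no other convergence theorem is used.
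\item The Lipschitz assumption on the full gradient is removed, and the block Lipschitz constants need only be bounded locally. For the CP model the remaining assumptions hold automatically.
\item The support result behind the rank reduction strategy \cite[Theorem 4.2]{WBCZ} holds without its hypothesis that the iterates converge (Theorem \ref{thm:cp}).
\end{itemize}

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:model} recalls the model. Section \ref{sec:alg} states the algorithm, proves the convergence theorem and applies it to the model. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite-dimensional and Euclidean, and products carry the product inner product. For a matrix $\bA$, the set $\operatorname{supp}(\bA)$ consists of the indices of its nonzero columns, and $\|\bA\|_{2,0}$ is its cardinality. For a tuple $\bX=(\bX_1,\ldots,\bX_N)$, the entries before and after $\bX_i$ are written $\bX_{<i}$ and $\bX_{>i}$.

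We call $\bX^*$ a \emph{stationary point} of a function $F$ if $F(\bX^*)$ is finite and
\begin{equation}\label{eq:stat}
F(\bU)\ge F(\bX^*)+o(\|\bU-\bX^*\|)\qquad\text{as }\bU\to\bX^*.
\end{equation}
This says that $0$ is a Fr\'echet subgradient of $F$ at $\bX^*$. By definition \cite[Definition 8.3]{RW}, it implies the condition $0\in\partial F(\bX^*)$ used in \cite{WBCZ}, where $\partial$ is the limiting subdifferential.

If a function $h$ has an $l$-Lipschitz gradient, then
\begin{equation}\label{eq:taylor}
h(\by)-h(\bx)-\langle\nabla h(\bx),\by-\bx\rangle
=\int_0^1\langle\nabla h(\bx+t(\by-\bx))-\nabla h(\bx),\by-\bx\rangle\,dt
\le\frac l2\|\by-\bx\|^2 .
\end{equation}

\section{The regularized CP decomposition model}\label{sec:model}

The model rests on the following description of the CP rank \cite[Theorem 3.1]{WBCZ}. We include the normalization argument for completeness; it is not needed for the convergence proof.

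\begin{theorem}\label{thm:rank}
Let $R\ge\rk(\cX)$. Among the representations $\cX=\CP$ with $R$ terms in which $\bA^{(1)},\ldots,\bA^{(N-1)}$ have unit columns, the least value of $\|\bA^{(N)}\|_{2,0}$ is $\rk(\cX)$.
\end{theorem}

\begin{proof}
Such a representation has $\|\bA^{(N)}\|_{2,0}$ nonzero terms, so this number is at least $\rk(\cX)$. To attain equality, take a decomposition with $\rk(\cX)$ terms. None of its vectors is zero, so in each term we may move the norms of the first $N-1$ vectors into the last one. Then append $R-\rk(\cX)$ terms, each made of $N-1$ unit vectors followed by a zero vector.
\end{proof}

For a fixed $\lambda>0$, the model of \cite{WBCZ} is
\begin{equation}\label{eq:cp}
\min_{\bA^{(1)},\ldots,\bA^{(N)}}\ \frac12\big\|\cX-\CP\big\|^2+\lambda\|\bA^{(N)}\|_{2,0}+\sum_{i=1}^{N-1}\sum_{j=1}^R\delta(\ba^{(i)}_j),
\end{equation}
where $\delta$ equals $0$ on unit vectors and $+\infty$ elsewhere.

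\begin{remark}\label{rem:coercive}
Contrary to \cite[Proposition 1]{WBCZ}, this objective is not coercive when $R\ge2$. Choose unit columns with $\ba^{(i)}_1=\ba^{(i)}_2$ for $i<N$, and let $\bA^{(N)}=(\by,-\by,\mathbf 0,\ldots,\mathbf 0)$. The objective equals $\frac12\|\cX\|^2+2\lambda$ for every $\by\ne\mathbf 0$. Descent alone therefore does not bound the iterates, and we never assume that they are bounded.
\end{remark}

\section{The double-loop block-coordinate descent algorithm}\label{sec:alg}

We describe the algorithm for a general problem in Subsection \ref{sub:alg}, analyze it in Subsection \ref{sub:conv}, and return to \eqref{eq:cp} in Subsection \ref{sub:rank}.

\subsection{The algorithm}\label{sub:alg}

As in \cite{WBCZ}, the variable $\bX=(\bX_1,\ldots,\bX_N)$ consists of \emph{groups} $\bX_i=(\bx_{i,1},\ldots,\bx_{i,R_i})$ of \emph{blocks} $\bx_{i,j}$, and the problem is
\begin{equation}\label{eq:prob}
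\min_{\bX}\ F(\bX):=f(\bX)+r(\bX),\qquad r(\bX):=\sum_{i=1}^N\sum_{j=1}^{R_i}r_{i,j}(\bx_{i,j}).
\end{equation}
Here $f$ is continuously differentiable and each $r_{i,j}$ is proper and lower semicontinuous. No convexity is assumed. We write $\nabla_{i,j}f$ for the partial gradient in block $(i,j)$.

A \emph{step} on block $(i,j)$ from a point $\bZ$ uses a constant $l\ge0$, which may vary from step to step. It replaces the block $\bz=\bz_{i,j}$ by any
\begin{equation}\label{eq:step}
\bz^+\in\operatorname*{arg\,min}_{\bu}\Big\{\langle\nabla_{i,j}f(\bZ),\bu-\bz\rangle+\frac{\varepsilon+l}{2}\|\bu-\bz\|^2+r_{i,j}(\bu)\Big\}
\end{equation}
and leaves the other blocks unchanged. The new point is denoted by $\bZ^+$. The \emph{$i$-th inner loop} performs $m_i+1$ cycles of steps through the blocks $(i,1),\ldots,(i,R_i)$ and returns group $i$ of its last point. In this notation, Algorithms 1 and 2 of \cite{WBCZ} read as follows.

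\begin{algorithm}[ht]
\caption{The double-loop algorithm of \cite{WBCZ} for problem \eqref{eq:prob}}\label{alg}
Choose $\bX^0=\oX^0$, positive integers $m_i$, numbers $\varepsilon,\tau>0$, and weights $0\le w_k\le\gamma<1$. For $k=0,1,\ldots$:
\begin{enumerate}
\item \emph{Extrapolated pass.} For $i=1,\ldots,N$, obtain $\bX^{k+1}_i$ from the $i$-th inner loop started at $(\tX^{k+1}_{<i},\bX^k_i,\oX^k_{>i})$, and set $\tX^{k+1}_i=\bX^{k+1}_i+w_k(\bX^{k+1}_i-\oX^k_i)$.
\item \emph{Plain pass.} If $F(\bX^{k+1})>F(\bX^k)-\frac\tau2\|\bX^{k+1}-\bX^k\|^2$, discard the extrapolated pass and, for $i=1,\ldots,N$, obtain $\bX^{k+1}_i$ from the $i$-th inner loop started at $(\bX^{k+1}_{<i},\bX^k_i,\bX^k_{>i})$.
\item Set $\oX^{k+1}=\bX^{k+1}+w_k(\bX^{k+1}-\oX^k)$.
\end{enumerate}
\end{algorithm}

In \cite{WBCZ} the weights are also positive and nondecreasing, and $\tau=\varepsilon/\max_i m_i$. We do not need these restrictions. We also allow $F(\bX^0)=+\infty$.

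\subsection{Convergence analysis}\label{sub:conv}

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] The functions $f$ and $r_{i,j}$ are bounded below.
\item[(ii)] In each step, $l$ is a Lipschitz constant of $\nabla_{i,j}f$ as a function of block $(i,j)$, the other blocks being fixed at their values in $\bZ$.
\item[(iii)] For every bounded set, the constants $l$ of the steps taken from points of that set are bounded.
\end{itemize}
\end{assumption}

These conditions follow from those of \cite{WBCZ}; see Remark \ref{rem:ass}. By (i), the minimum in \eqref{eq:step} is finite and attained. Hence $r_{i,j}(\bz^+)$ is finite, and so is $F(\bX^k)$ for $k\ge1$.

In iteration $k$ we consider only the pass that is kept. It has $T:=\sum_iR_i(m_i+1)$ steps. Let $s_k$ be the sum of their squared lengths $\|\bz^+-\bz\|^2$, so that their total length is at most $\sqrt{Ts_k}$. Let $\bP^k_i$ and $\bQ^k_i$ be the first and last points of its $i$-th inner loop.

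\begin{lemma}\label{lem}
Under Assumption \ref{ass}, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:key}
\frac\varepsilon2\,s_k\le r(\bX^k)-r(\bX^{k+1})+\sum_{i=1}^N\big(f(\bP^k_i)-f(\bQ^k_i)\big),\qquad k\ge1.
\end{equation}
Moreover, $F(\bX^k)$ has a finite limit, and both $d_k:=\|\bX^{k+1}-\bX^k\|$ and $e_k:=\|\oX^k-\bX^k\|$ tend to $0$.
\end{lemma}

\begin{proof}
Compare $\bz^+$ with $\bu=\bz$ in \eqref{eq:step} and apply \eqref{eq:taylor} in block $(i,j)$. This gives the usual decrease
\[
\frac\varepsilon2\|\bz^+-\bz\|^2\le r_{i,j}(\bz)-r_{i,j}(\bz^+)+f(\bZ)-f(\bZ^+).
\]
The $i$-th inner loop moves group $i$ from $\bX^k_i$ to $\bX^{k+1}_i$, so summing over the pass yields \eqref{eq:key}.

In a plain pass we have $\bP^k_1=\bX^k$, $\bQ^k_i=\bP^k_{i+1}$ for $i<N$, and $\bQ^k_N=\bX^{k+1}$. The right side of \eqref{eq:key} is then $F(\bX^k)-F(\bX^{k+1})$, while $s_k\ge d_k^2/T$. An extrapolated pass is kept only if it decreases $F$ by at least $\frac\tau2d_k^2$. Thus
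\[
F(\bX^k)-F(\bX^{k+1})\ge\tfrac12\min\{\tau,\varepsilon/T\}\,d_k^2,\qquad k\ge1.
\]
As $F$ is bounded below, $F(\bX^k)$ converges and $d_k\to0$.

Line 3 of the algorithm gives $e_{k+1}\le\gamma(d_k+e_k)$, and $e_0=0$. By induction, $e_k\le\frac{\gamma}{1-\gamma}\sup_t d_t<\infty$. Taking upper limits in the recursion gives $\limsup e_k\le\gamma\limsup e_k$, so $e_k\to0$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, every accumulation point $\bX^*$ of the iterates of Algorithm \ref{alg} is stationary for \eqref{eq:prob}. More precisely, there is $c>0$ such that
\begin{equation}\label{eq:limit}
r(\bX^*)\le r(\bU)+\langle\nabla f(\bX^*),\bU-\bX^*\rangle+\frac c2\|\bU-\bX^*\|^2\qquad\text{for all }\bU.
\end{equation}
\end{theorem}

\begin{proof}
All limits are taken along a subsequence on which $\bX^k\to\bX^*$. By Lemma \ref{lem}, the four points $\bX^k$, $\bX^{k+1}$, $\oX^k$, $\oX^{k+1}$ tend to $\bX^*$. Each group of $\bP^k_i$ and of $\bQ^k_i$ is the corresponding group of one of these points, because $\tX^{k+1}=\oX^{k+1}$ when the extrapolated pass is kept. Hence $\bP^k_i\to\bX^*$ and $\bQ^k_i\to\bX^*$.

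Substitute $r=F-f$ in \eqref{eq:key}. The right side becomes $F(\bX^k)-F(\bX^{k+1})$, which tends to $0$, plus $N+1$ differences of values of $f$ at points tending to $\bX^*$. Since $f$ is continuous, $s_k\to0$. Every point of the $i$-th inner loop lies within $\sqrt{Ts_k}$ of $\bP^k_i$, so all points of the pass tend to $\bX^*$. By Assumption \ref{ass}(iii), there is $c$ with $\varepsilon+l\le c$ in all steps of these passes.

Fix $(i,j)$ and $\bu$, and consider the first step on block $(i,j)$ in the pass. The minimality in \eqref{eq:step} implies
\[
r_{i,j}(\bz^+)\le r_{i,j}(\bu)+\langle\nabla_{i,j}f(\bZ),\bu-\bz^+\rangle+\frac c2\|\bu-\bz\|^2 .
\]
Here $\bZ\to\bX^*$ and $\bz,\bz^+\to\bx^*_{i,j}$. As $r_{i,j}$ is lower semicontinuous and $\nabla f$ is continuous,
\[
r_{i,j}(\bx^*_{i,j})\le r_{i,j}(\bu)+\langle\nabla_{i,j}f(\bX^*),\bu-\bx^*_{i,j}\rangle+\frac c2\|\bu-\bx^*_{i,j}\|^2 .
\]
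Summing over the blocks gives \eqref{eq:limit}. Since $r$ is proper, \eqref{eq:limit} shows that $r(\bX^*)$ is finite. Inserting $\langle\nabla f(\bX^*),\bU-\bX^*\rangle=f(\bU)-f(\bX^*)+o(\|\bU-\bX^*\|)$ into \eqref{eq:limit} gives \eqref{eq:stat}.
\end{proof}

\begin{remark}[The hypotheses]\label{rem:ass}
Theorem \ref{thm:main} contains \cite[Theorem 4.1]{WBCZ}. There, properness, lower semicontinuity and boundedness below are required of the sums $r_i=\sum_jr_{i,j}$. These properties pass to each $r_{i,j}$ on fixing the other blocks at a point where $r_i$ is finite. Parts (ii) and (iii) of \cite[Assumption 4.1]{WBCZ} provide Lipschitz constants with a uniform bound $l_i^+$. We read that bound as applying to the constants used in both passes, which is how it enters \cite[(8) and (9)]{WBCZ}. It then implies our (ii) and (iii). Part (iv), the Lipschitz continuity of $\nabla f$ on bounded sets, is not needed.

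Some bound on the constants actually used is indispensable. For one scalar block with $f(x)=x^2/2$ and $r=0$, a step multiplies $x$ by $1-1/(\varepsilon+l)$. If the constants $l\ge1$ grow so fast that $\sum1/(\varepsilon+l)<\infty$, then the iterates started at $1$ have a positive, hence nonstationary, limit.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
The one-step decrease is standard \cite{BST}, and the limits in Lemma \ref{lem} are those of \cite[Lemma 4.1]{WBCZ}. Our argument for $e_k\to0$ replaces a weighted sum of squares by the triangle inequality. Inequality \eqref{eq:key} is a summed form of the starting point of \cite[(11) and (12)]{WBCZ}. The main simplification is to pass to a subsequence at once, so that continuity of $f$ replaces the rest of those two estimates. The last paragraph of the proof is the known limiting argument of \cite{RHL,Pauwels}. It replaces the subgradient bounds \cite[(8)--(10)]{WBCZ}. It also avoids having to show that $F(\bX^k)\to F(\bX^*)$ along the subsequence, which is needed to take limits in $\partial F$ and is not checked in \cite{WBCZ}.
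\end{remark}

\subsection{Rank reduction in the CP model}\label{sub:rank}

Model \eqref{eq:cp} is the case of \eqref{eq:prob} in which $\bX_i=\bA^{(i)}$, the blocks are the columns, and $f$ is the least squares term. As a function of block $(i,j)$, this $f$ is quadratic, and its Hessian at $\bZ$ is the identity multiplied by
\begin{equation}\label{eq:l}
l=\prod_{p\ne i}\|\bz_{p,j}\|^2 .
\end{equation}
This is the constant used in \cite{WBCZ}. The rank reduction strategy of that paper deletes the inactive components once the support of the last factor has stopped changing. The support always does stop changing, by the gap argument familiar from iterative hard thresholding \cite{BD}.

\begin{theorem}\label{thm:cp}
Apply Algorithm \ref{alg} to \eqref{eq:cp} with the constants \eqref{eq:l} and any starting point. Then every accumulation point $\bX^*$ is stationary. Moreover, there is a set $\mathbb S$ such that $\operatorname{supp}(\bX^k_N)=\mathbb S$ for all large $k$, and $\operatorname{supp}(\bX^*_N)=\mathbb S$ for every accumulation point.
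\end{theorem}

\begin{proof}
All terms of \eqref{eq:cp} are nonnegative, and \eqref{eq:l} is continuous in $\bZ$. So Assumption \ref{ass} holds, and Theorem \ref{thm:main} gives the first claim.

In the $N$-th inner loop of the pass kept at iteration $k$, each frozen column is within $e_{k+1}$ of a unit vector. Its steps therefore have $l\le L:=(1+\sup_ke_k)^{2(N-1)}$, which is finite by Lemma \ref{lem}. After completing the square, such a step minimizes $\frac{\varepsilon+l}2\|\bu-\by\|^2+\lambda\|\bu\|_{2,0}$ for some vector $\by$. A nonzero minimizer must equal $\by$, and comparison with $\bu=\mathbf 0$ then gives $\lambda\le\frac{\varepsilon+l}2\|\by\|^2$. Hence, for $k\ge1$, every column of $\bX^k_N$ is zero or has norm at least $\rho:=\sqrt{2\lambda/(\varepsilon+L)}$.

A change of support thus requires $d_k\ge\rho$, which happens only finitely often by Lemma \ref{lem}. Afterwards each column either stays zero or keeps norm at least $\rho$, and both properties pass to accumulation points.
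\end{proof}

\section{Conclusions}\label{sec:concl}

The convergence theorem of Wang, Bai, Chen and Zhao follows from the single inequality \eqref{eq:key}. In a plain pass this inequality telescopes and gives descent. Along a convergent subsequence its right side vanishes by continuity, whichever pass is kept, and the definition of a step then gives stationarity. For the group sparse CP model with a fixed $\lambda$, the theorem needs no assumption on the iterates, and the set of active components is eventually constant. Like the original theorem, ours does not assert that accumulation points exist or that they are global minimizers.

\end{document}
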